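# The Exact Regret of Perturbed Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case regret of perturbation algorithms for the adversarial multi-armed bandit problem with $N$ arms and $T$ rounds. Let $\kappa$ be the upper $1/N$ quantile of the noise, multiplied by the largest hazard rate between the upper $1/N$ and $1/\sqrt{NT}$ quantiles. We prove two main results, for a broad class of noise distributions and $N\le T^{1-\epsilon}$. First, the optimally tuned regret is $\Theta(\sqrt{\kappa NT})$. Second, for rapidly decaying tails it is $(1+o(1))\sqrt{2\kappa NT}$ as $N\to\infty$. For example, Student's $t$ noise attains the minimax rate, while Gaussian noise has regret asymptotic to $\sqrt{NT}\,(8\log N\log NT)^{1/4}$.

## 1 Introduction

In the adversarial multi-armed bandit problem, a learner repeatedly picks one of $N$ arms, sees the loss of that arm alone, and competes with the best fixed arm. Auer et al. (2002) showed that every algorithm has regret $\Omega(\sqrt{NT})$ and that EXP3 has regret $O(\sqrt{NT\log N})$. Audibert and Bubeck (2009) removed the logarithm with an algorithm now understood as regularization.

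The other standard way to stabilize a learner is *Follow the Perturbed Leader* (Hannan, 1957; Kalai and Vempala, 2005), which adds independent noise $Z_i$ to the estimated score of each arm. Abernethy, Lee and Tewari (2015, Theorem 4.2) analyzed it through the *hazard rate* $h$ of the noise. After tuning, their bound is

$$O\Big(\sqrt{NT\cdot \mathbb E[\max_i Z_i]\cdot \sup_x h(x)}\Big).\tag{1}$$

They conjectured that a bounded hazard rate is necessary for $O(\sqrt T)$ regret and, more strongly, that noise such as the Gaussian leads to linear regret.

Later work improved (1) for particular families. Li and Tewari (2018) refuted the linear-regret conjecture, proving $O(\sqrt{NT\log N}\log T)$ for Gaussian noise. Kim and Tewari (2019) conjectured that the minimax rate calls for Fréchet-type tails. Honda et al. (2023) and Lee et al. (2024) obtained that rate for classes of nonnegative Fréchet-type noise, leaving necessary conditions open. Lee et al. (2025) extended it to two-sided noise with a sufficiently lighter left tail, and to a symmetric case with two arms. These last three papers also give anytime and stochastic guarantees, which we do not consider.

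In this paper we replace (1) by a formula that is also a lower bound. The key is that the hazard rate matters only inside a window between two quantiles. Our results are the following.

1. We find the order of the regret for every *regular* noise distribution. The class allows polynomial, exponential and Gaussian tails, symmetric noise, and non-monotone hazard rates.
2. For rapidly decaying tails we also find the leading constant. In particular, the textbook bound $\sqrt{2NT\log N}$ for EXP3 (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1) is asymptotically exact.
3. We prove that a bounded hazard rate is necessary and sufficient for $O(\sqrt T)$ regret among regular distributions. Without a condition on the left tail, necessity fails.

## 2 Perturbation Algorithms for the Multi-Armed Bandit

Let $T\ge N\ge2$. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^N$. The learner plays $i_t$ and observes $\ell_{t,i_t}$. Its expected regret is $\mathbb E\sum_t\ell_{t,i_t}-\min_i\sum_t\ell_{t,i}$.

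Throughout, $Z,Z_1,\dots,Z_N$ are i.i.d. with finite mean, density $f$, distribution function $F$, and tail $\bar F=1-F>0$ everywhere. The hazard rate is $h=f/\bar F$, so that $\bar F(y)=\bar F(x)\exp(-\int_x^yh)$.

### 2.1 The Algorithmic Template

We study the algorithm of Abernethy et al. (2015), written with losses. For a scale $\eta>0$, let $\Phi(L)=\mathbb E\max_j(\eta Z_j-L_j)$. Arm $i$ attains the maximum with probability

$$p_i(L)=-\partial_i\Phi(L)=\mathbb E\bar F(Y_i),\qquad Y_i=\max_{j\ne i}\{Z_j+(L_i-L_j)/\eta\}.$$

> **Framework 1.** Set $\hat L_0=0$. For $t=1,\dots,T$, draw $i_t\sim p(\hat L_{t-1})$ and set $\hat L_t=\hat L_{t-1}+\dfrac{\ell_{t,i_t}}{p_{i_t}(\hat L_{t-1})}\mathbf e_{i_t}$.

Let $R(\eta)$ be its worst-case expected regret, and let $R^*(N,T)=\inf_\eta R(\eta)$. By symmetry we take arm 1 as the comparator. Define

$$\Psi(L)=\Phi(L)+L_1-\eta\mathbb EZ,\qquad \Psi_t=\Psi(\hat L_t),\qquad X_{t,i}=\hat L_{t,i}-\hat L_{t,1}.$$

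Jensen's inequality gives $\Psi_t\ge\max_i(-X_{t,i})\ge0$. We use the regret decomposition of Abernethy et al. in the form of an identity.

**Lemma 2.1.** *With $p_i$ and $Y_i$ evaluated at $\hat L_{t-1}$, put*

$$d_{t,i}=p_i\int_0^{\ell_{t,i}/p_i}\mathbb E\big[\bar F(Y_i)-\bar F(Y_i+r/\eta)\big]\,dr\in[0,p_i].$$

*Then $\Phi(\hat L_t)-\Phi(\hat L_{t-1})\in[-1,0]$, and $\Psi_t-\Psi_{t-1}$ has conditional mean $\sum_id_{t,i}-\sum_ip_i(\ell_{t,i}-\ell_{t,1})$. Hence, for every stopping time $\tau\le T$,*

$$\mathbb E\sum_{t\le\tau}(\ell_{t,i_t}-\ell_{t,1})=\underbrace{\Psi_0}_{\text{overestimation}}-\ \mathbb E\Psi_\tau+\underbrace{\mathbb E\sum_{t\le\tau}\sum_id_{t,i}}_{\text{divergence}}.\tag{2}$$

*Proof.* Playing $i$ changes $\Phi$ by $-\int_0^{\ell_{t,i}/p_i}\mathbb E\bar F(Y_i+r/\eta)\,dr=-\ell_{t,i}+d_{t,i}/p_i$. The increment of $\hat L_{t,1}$ has conditional mean $\ell_{t,1}$. Now sum over $t\le\tau$. ∎

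### 2.2 The Hazard Window

**Definition 2.2.** The noise is *regular* if $f$ is bounded and there are $x_0,B\ge1$ and $\alpha>1$ such that:

- (R1) $F(-x)\le B\bar F(x)$ for $x\ge0$;
- (R2) $xh(x)\ge\alpha$ for $x\ge x_0$;
- (R3) $h(y)\le Bh(x)$ for $x,y\ge x_0$ with $1/2\le y/x\le2$.

It is *rapidly decaying* if, in addition, $xh(x)\to\infty$, and $h(y)/h(x)\to1$ whenever $x\to\infty$ and $y/x\to1$.

Condition (R1) holds for all nonnegative and all symmetric noise. Condition (R2) slightly strengthens finiteness of the mean, and (R3) excludes abrupt changes of the hazard rate. We enlarge $x_0$ so that $F(x_0)\ge1/2$. The letters $c,C$ denote positive constants depending only on the distribution and on the exponent $\epsilon$ below.

**Definition 2.3 (Hazard window).** For $s\ge1$ let $q_s=\min\{x\ge x_0:\bar F(x)\le1/s\}$, so that $c/s\le\bar F(q_s)\le1/s$. Put

$$q=q_N,\qquad b=q_{\sqrt{NT}},\qquad h^*=\sup_{q\le x\le b}h(x),\qquad \kappa=qh^*>1.$$

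**Theorem 2.4.** *Let the noise be regular, and fix $\epsilon\in(0,1)$.*

1. *For all $T\ge N\ge2$, we have $R^*(N,T)\le C\sqrt{\kappa NT}$.*
2. *If $N\le T^{1-\epsilon}$, then $R^*(N,T)\ge c\sqrt{\kappa NT}$.*
3. *If the noise is rapidly decaying, then as $N\to\infty$, uniformly over $T$ with $N\le T^{1-\epsilon}$,*
$$R^*(N,T)=(1+o(1))\sqrt{2\kappa NT}.$$

*Both upper bounds are achieved by $\eta=\sqrt{\kappa NT/2}\,/q$.*

Table 1 compares $\kappa$ with the factor that it replaces in (1).

| Distribution | Order of $\mathbb E[\max_iZ_i]\sup h$ | $\kappa$, up to a factor $1+o(1)$ |
|---|---|---|
| Pareto, Fréchet, Student's $t$ (index $\nu>1$) | $N^{1/\nu}$ | $\nu$ |
| Standard lognormal | $e^{(1+o(1))\sqrt{2\log N}}$ | $\sqrt{2\log N}$ |
| Weibull, shape $k<1$, conditioned on $Z\ge1$ | $(\log N)^{1/k}$ | $k\log N$ |
| Gumbel (EXP3), Laplace, Gamma (shape $\ge1$) | $\log N$ | $\log N$ |
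| Weibull, shape $k>1$ | $\infty$ | $k(\log N)^{1/k}(\frac12\log NT)^{1-1/k}$ |
| Gaussian | $\infty$ | $\sqrt{2\log N\log NT}$ |

*Table 1. All rows are regular, and all but the first are rapidly decaying.*

**Corollary 2.5.** *Let the noise be regular. For any fixed $N$, $R^*(N,T)=O(\sqrt T)$ if and only if $h$ is bounded. Also, $R^*(N,T)=O(\sqrt{NT})$ uniformly in $T\ge N\ge2$ if and only if $xh(x)$ is bounded on $[x_0,\infty)$.*

*Proof.* For fixed $N$, $h$ is bounded on $(-\infty,q]$ and $h^*\uparrow\sup_{x\ge q}h(x)$ as $T\to\infty$. This gives the first claim.

For the second, $\kappa\le\sup_{x\ge x_0}xh(x)$. Conversely, $q_2=x_0$, and (R2) gives $q_{N+1}\le2q_N$. So every $x\ge x_0$ lies in some $[q_N,2q_N]$. For that $N$ and $T=N^2$ we have $\kappa\ge xh(x)/(2B)$. ∎

We will need four elementary estimates, proved in Appendix A. Fix $\beta\in(1/\alpha,1)$.

**Lemma 2.6.** *For regular noise:*

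- *(a) $\mathbb E(Z-x)_++\mathbb E(-Z-x)_+\le Cx\bar F(x)$ for $x\ge x_0$.*
- *(b) $xh(x)\le C\log(1/\bar F(x))$ for $x\ge x_0$. In particular $xh(x)\le C\log T$ on $[q,b]$, and $\kappa\le C\log T$.*
- *(c) For $\theta\in[1/2,1)$ and $x<\max\{x_0,\theta q\}$, we have $h(x)\le C_\theta(N\bar F(x))^\beta/q$.*
- *(d) $\Psi_0\le C\eta q$. For rapidly decaying noise, $\mathbb E|\max_jZ_j-q|=o(q)$ as $N\to\infty$, so $\Psi_0=(1+o(1))\eta q$.*

## 3 An Upper Bound via Ranking

Noise above $b$ is too rare to matter; Li and Tewari (2018) use a similar truncation for bounded noise. Hazard rates well below $q$ matter only for the few arms with the best estimates. The idea of bounding an arm's divergence through its rank comes from Honda et al. (2023) and Lee et al. (2024). Our version needs no monotonicity of $f/F$, which lets it cover symmetric heavy tails.

**Theorem 3.1.** *Let the noise be regular, let $\theta\in[1/2,1)$, and let $h^*_\theta$ be the supremum of $h$ on $[\max\{x_0,\theta q\},b]$. In every round,*

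$$\sum_id_{t,i}\le(1+B)\sqrt{N/T}+\frac N{2\eta}\Big(h^*_\theta+C_\theta\frac{\kappa^\beta}q\Big).$$

Since $h^*_\theta\le Bh^*$, this theorem and Lemma 2.6(d) give

$$\Psi_0+T\sum_id_{t,i}\le C\rho(\eta),\qquad \rho(\eta):=\eta q+\frac{\kappa NT}{\eta q}.\tag{3}$$

By (2), $R(\eta)\le C\rho(\eta)$, which proves Theorem 2.4(1). For rapidly decaying noise, $\kappa\to\infty$ as $N\to\infty$, and $\limsup h^*_\theta/h^*$ tends to 1 as $\theta\uparrow1$. This proves the upper bound in Theorem 2.4(3). From (2) and (3) we also get

$$\mathbb E\Psi_T\le C\rho(\eta)\quad\text{if arm 1 has the smallest loss in every round.}\tag{4}$$

*Proof of Theorem 3.1.* Write $L=\hat L_{t-1}$. Let arm $i$ have the $k$-th smallest coordinate of $L$, and set $v=(L_i-\min_jL_j)/\eta$ and $U=\bar F(Y_i)$.

If $v>2b$, then $d_{t,i}\le p_i\le\bar F(b)+F(-b)\le(1+B)/\sqrt{NT}$.

Suppose instead that $v\le2b$. Splitting the integral of $f=h\bar F$ at $b$ and using Lemma 2.6(c),

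$$\bar F(Y_i)-\bar F(Y_i+r/\eta)\le\bar F(b)+\frac r\eta\,U\Big(h^*_\theta+\frac{C_\theta}q(NU)^\beta\Big).$$

Take expectations and integrate in $r$. Jensen's inequality, under the probability measure with density $U/p_i$, gives

$$d_{t,i}\le\bar F(b)+\frac1{2\eta}\Big(h^*_\theta+\frac{C_\theta}q\big(N\,\mathbb EU^2/p_i\big)^\beta\Big).$$

Lemma 3.2 below finishes the proof, because $\sum_{k\le N}\big(\frac Nk\log\frac{eN}k\big)^\beta\le CN$. ∎

**Lemma 3.2.** *If $v\le2b$, then $\mathbb EU^2\le Cp_i\,\kappa\log(eN/k)/k$.*

*Proof.* The case $k=1$ follows from $U\le1$, so let $k\ge2$. Since $\mathbb P(Y_i\le v+q)\ge F(q)^{N-1}\ge1/e$, we have $p_i\ge\bar F(v+q)/e$. By (R3), $h\le B^2h^*$ on $[q,4b]$. Therefore

$$e^{2B^2\kappa}\,\bar F(v+q)\ge\begin{cases}\bar F(q)\ge c/N,&v\le2q,\\ \bar F(v-q)\ge F(q-v)/B,&v>2q.\end{cases}$$

In both cases $F(q-v)\le CNe^{2B^2\kappa}p_i$.

For $y\le q$, the $k-1$ arms ranked ahead of $i$ give $\mathbb P(Y_i\le y)\le F(q-v)F(y)^{k-2}$. Taking $\bar F(y)=u$, we obtain

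$$\mathbb P(U>u)\le CNp_i\,e^{2B^2\kappa-ku}\qquad(u\ge1/N).$$

Put $\lambda=4B^2\kappa+2\log(N/k)$. Integrating this tail bound,

$$\mathbb E[U^2;\,U>\lambda/k]\le Cp_i\lambda^2e^{-\lambda/2}/k\le Cp_i/k.$$

The rest of $\mathbb EU^2$ is at most $p_i\lambda/k$. ∎

## 4 A Matching Lower Bound via Occupation Times

A rarely played arm has an estimate that moves in large jumps. If its loss is only slightly worse than the best, these jumps must be offset by long stretches in which the arm catches up. The algorithm therefore keeps returning to it. We make this precise with a discrete form of Tanaka's formula for local time.

### 4.1 Counting Visits

Nothing in this subsection uses regularity.

**Lemma 4.1.** *Suppose that arm 1 has loss $1-\delta_t$ in round $t$ and that arm $i$ always has loss 1. Let $a\ge0$, and let $\pi:[a,\infty)\to(0,\infty)$ be nonincreasing. The expected number of times $0\le t<T$ with $X_{t,i}\ge a$ and $p_i(\hat L_t)\le\pi(X_{t,i})$ is at most*

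$$1+C\Big(\int_a^\infty\pi+\log T\Big)\Big(\sum_t\delta_t+\mathbb E\Psi_T\Big),$$

*where $C$ is absolute.*

*Proof.* We may assume $\pi\le1$. Write $X_t=X_{t,i}$. For $y\ge0$,

$$(y-X_{t+1})_+-(y-X_t)_+\ge\mathbf 1\{X_t<y\}\big[(X_{t+1}-y)_+-(X_{t+1}-X_t)\big].$$

The increment $X_{t+1}-X_t$ has conditional mean $\delta_{t+1}$, and $(y-X_T)_+\le y+\Psi_T$. Summing over $t$,

$$\mathbb E\sum_{t<T}\mathbf 1\{X_t<y\}(X_{t+1}-y)_+\le\sum_t\delta_t+\mathbb E\Psi_T.\tag{5}$$

Set $y_0=a$ and $y_{k+1}=y_k+1/(2\pi(y_k))$. Suppose that $X_t\in[y_k,y_{k+1})$ and $p_i\le\pi(X_t)$. With probability $p_i$ arm $i$ is played, and then $X_{t+1}\ge y_{k+1}+1/(2p_i)$. So each such visit contributes at least $1/2$ in conditional expectation to (5) at $y=y_{k+1}$.

For each $k$, either $\int_{y_k}^{y_{k+1}}\pi\ge1/4$ or $\pi(y_{k+1})<\pi(y_k)/2$. After $O(\log T)$ halvings a single step exceeds $T^2$. Thus $O(\int_a^\infty\pi+\log T)$ intervals cover $[a,T^2]$. Finally, $\mathbb P(X_t>T^2)\le\mathbb E\hat L_{t,i}/T^2\le1/T$. ∎

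Call arms $2,\dots,N$ *followers*, and let $n=N-1$. Define

$$S(a)=\mathbb P\big(\max_{j\ge2}Z_j-Z_1>a\big),\qquad I(a)=\int_a^\infty S.$$

Then $S(0)\ge1/2$ and $\Psi_0=\eta I(0)$.

**Lemma 4.2.** *We have $R(\eta)\ge\frac14\sum_{t=0}^{T-1}S(4t/\eta)$. Moreover, let $T\ge8$, $a\ge0$ and $K=C_0(\eta I(a)/N+\log T)$, where $C_0$ is a large absolute constant. Run the algorithm on the constant losses $(1-\delta,1,\dots,1)$ with $\delta=1/(4K)$.*

- *(a) If $K\,\mathbb E\Psi_T\le T/4$, the expected regret is at least $cTS(a)/K$.*
- *(b) If $K(\Psi_0+2)\le T/4$, it is at least $cT\min\{S(a)/K,\,1/K^2\}$.*

*Proof.* Let $s_t=1-p_1(\hat L_t)$. Two sets of size $\lceil n/2\rceil$ cover the followers, so a union bound gives

$$\text{at least }n/2\text{ followers have }X_{t,i}\le\eta a\quad\Longrightarrow\quad s_t\ge S(a)/2.\tag{6}$$

On the losses $(0,1,\dots,1)$ we have $X_{t,i}\ge0$ and $\mathbb EX_{t,i}=t$ for each follower. With probability at least $1/2$, $\sum_iX_{t,i}\le2nt$, and then half the followers have $X_{t,i}\le4t$. The first claim now follows from (6).

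Turn to the losses $(1-\delta,1,\dots,1)$. The expected regret is $\delta\Sigma$, where $\Sigma=\mathbb E\sum_{t<T}s_t$. Rank the followers by increasing $X_{t,i}$. To be played, the follower of rank $k$ must beat arm 1 and have the largest noise among the first $k$ followers. By symmetry its probability is at most $S(X_{t,i}/\eta)/k$.

Put $\pi(z)=2S(z/\eta)/n$. If the premise of (6) fails, every follower of rank at least $n/2$ has $X_{t,i}\ge\eta a$ and $p_i\le\pi(X_{t,i})$. Hence, at all times,

$$1\le\frac{2s_t}{S(a)}+\frac2n\sum_{i\ge2}\mathbf 1\{X_{t,i}\ge\eta a,\ p_i(\hat L_t)\le\pi(X_{t,i})\}.$$

Summing and applying Lemma 4.1 gives $T\le2\Sigma/S(a)+2+K(\delta T+\mathbb E\Psi_T)$. Thus

$$T/2\le2\Sigma/S(a)+K\,\mathbb E\Psi_T,\tag{7}$$

which proves (a).

For (b), note that $\Psi$ increases only when arm 1 is played. Since $\partial_1\Psi=1-p_1$ is nondecreasing in $L_1$, the increase is at most $s_{t+1}/(1-s_t)$. If $s_t\le1/2$, this is at most $2s_{t+1}$. Otherwise the conditional expected increase is at most $1\le2s_t$. Therefore $\mathbb E\Psi_T\le\Psi_0+4\Sigma+2$. Substituting in (7) gives $T/4\le(2/S(a)+4K)\Sigma$, which proves (b). ∎

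### 4.2 The Order of the Regret

Assume now that the noise is regular and that $\Lambda:=T/N\ge T^\epsilon$. By Lemma 2.6(b), large $\kappa$ forces $T$ and $\Lambda$ to be large. Restricting to $Z_1\le x_0$ shows that

$$S(a)\ge c\min\{1,N\bar F(a+x_0)\}.\tag{8}$$

**Theorem 4.3.** *There is a constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$, then $R(\eta)\ge c\min\{\rho(\eta),T\Lambda^{-2/5}\}$ for every $\eta>0$.*

Both terms in the minimum are at least $\sqrt{\kappa NT}$, so Theorem 2.4(2) follows when $\kappa\ge\kappa_0$. When $\kappa<\kappa_0$, it follows from Auer et al. (2002, Theorem 5.1): every algorithm has worst-case expected regret at least $\frac1{20}\min\{\sqrt{NT},T\}$.

The proof uses a level $a$ supplied by the next lemma, which is proved in Appendix B.

**Lemma 4.4.** *If $\kappa$ exceeds a suitable constant, some $a\ge0$ satisfies*

$$S(a)\ge\Lambda^{-1/4},\qquad S(a)\ge ch^*I(a),\qquad h^*I(a)\le Ce^{-c\kappa}.$$

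*Proof of Theorem 4.3.* Write $A=\eta q$. There are three cases.

Suppose $A\ge\sqrt{\kappa NT}$. By (8), $S(q/2)\ge c$. The first claim of Lemma 4.2 gives $R(\eta)\ge c\min\{T,A\}$, and $A\ge\rho(\eta)/2$.

Suppose $A\le N\Lambda^{1/5}$, and take $a=0$. Then $K\le C\Lambda^{1/5}$ and $K(\Psi_0+2)\le CN\Lambda^{2/5}\le T/4$. Lemma 4.2(b) gives $R(\eta)\ge cT\Lambda^{-2/5}$.

In the remaining case, $\rho(\eta)\le2NTh^*/\eta$. Take $a$ from Lemma 4.4. By (4), for $\kappa_0$ large,

$$K\,\mathbb E\Psi_T\le CT\big(h^*I(a)+\kappa\Lambda^{-1/5}\log T\big)\le T/4.$$

Lemma 4.2(a) gives $R(\eta)\ge c\min\{NTh^*/\eta,\ T\Lambda^{-1/4}/\log T\}$, which suffices. ∎

### 4.3 The Hazard Rate Conjecture without Regularity

**Theorem 4.5.** *If $\mathbb Ee^{\lambda|Z|}<\infty$ for all $\lambda>0$, then $R^*(N,T)/\sqrt T\to\infty$ for each fixed $N\ge2$.*

This covers every distribution satisfying (R1) whose hazard rate tends to infinity, however quickly.

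*Proof.* Fix $H\ge1$ and let $T$ be large. If $\eta\ge H\sqrt T$, the first claim of Lemma 4.2 gives $R(\eta)\ge S(1)H\sqrt T/16$.

Otherwise choose $a_1<a_2$ with $I(a_1)=T^{-0.3}$ and $I(a_2)=T^{-0.4}$. The moment assumption gives $a_2=o(\log T)$. Since $\int_{a_1}^{a_2}S/I=0.1\log T$, we can choose $a\in[a_1,a_2]$ with $S(a)/I(a)\to\infty$. Now $K\le CH\sqrt T\,I(a)\le CHT^{0.2}$ and $\Psi_0=O(H\sqrt T)$. So Lemma 4.2(b) applies, and $R(\eta)/\sqrt T\to\infty$ uniformly over $\eta<H\sqrt T$. Finally let $H\to\infty$. ∎

Some condition on the left tail is needed. Take $f(x)$ proportional to $e^x$ for $x<0$ and to $e^{-x^2/2}$ for $x\ge0$. Its hazard rate increases to infinity and satisfies (R2) and (R3). However, $f/F$ is bounded, so the formula $p_i(L)=\mathbb E\prod_{j\ne i}F(Z_i+(L_j-L_i)/\eta)$ gives $p_i(L+r\mathbf e_i)\ge e^{-CNr/\eta}p_i(L)$. Thus $d_{t,i}\le CN/\eta$, and $\eta=\sqrt T$ yields $O(\sqrt T)$ regret for fixed $N$.

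## 5 The Leading Constant via Several Leaders

It remains to prove the lower bound in Theorem 2.4(3). We construct one loss sequence on which both penalties in (2) are paid almost in full. It has several best arms, so that a worse arm rarely wins through negative noise on all of them.

Let $N\to\infty$, so that $q,\kappa\to\infty$. We need only consider $\eta$ with $R(\eta)\le2\sqrt{\kappa NT}$. Theorem 4.3 then gives $A:=\eta q\asymp\sqrt{\kappa NT}$, and hence

$$NT=o(A^2),\qquad \eta A\asymp NTh^*,\qquad \rho(\eta)\le CA.\tag{9}$$

### 5.1 The Loss Sequence

For large $N$, Lemma 2.6(b) gives $\frac12\log\Lambda=\int_q^bh\le C\log T\,\log(b/q)$. So $b/q\ge1+c$.

Fix a small $\gamma>0$; from now on constants may depend on it. Choose an interval $[(1-10\gamma)x,(1+10\gamma)x]\subset[q,b]$ that contains a near-maximizer of $h$. By rapid decay, for large $N$ we have $h\ge(1-\omega)h^*$ on this interval, where $\omega=\omega(\gamma)\le1/2$ tends to 0 with $\gamma$.

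For $|j|\le10$ set $x_j=(1+j\gamma)x$ and $u_j=\bar F(x_j)$; the constant $x_0$ of Definition 2.2 is not used in this section. With $M=xh^*\ge\kappa$,

$$(NT)^{-1/2}\le u_j\le1/N,\qquad u_{j+1}\le e^{-\gamma M/2}u_j\quad(j<10).\tag{10}$$

Also $\int_x^bh\ge5\gamma M\ge5\gamma\int_q^xh$. The two integrals sum to $\frac12\log\Lambda$, so $u_0\sqrt{NT}\ge\Lambda^c$.

Set $\delta=1/(\eta xu_{-3})$ and $T_0=\lceil\delta T\rceil$. Since $\eta x\ge A\ge c\sqrt{NT}$, we have $\delta\le C\Lambda^{-c}$. Together with (9) and (10), this gives

$$\delta\log T\to0,\qquad \frac A{\delta T}\asymp MNu_{-3}\to0.\tag{11}$$

By (R3) and Lemma 2.6(b), doubling a large $v$ multiplies $\log(1/\bar F(v))$ by at most a constant. So, by (R1), there is a fixed integer $m=m(\gamma)$ with

$$F(-\gamma v)^m\le\bar F(2v)\quad\text{for all large }v.\tag{12}$$

Arms $1,\dots,m$ are *leaders*. They have loss 0 for $T_0$ rounds and loss $1-\delta$ afterwards. All other arms are *followers* and always have loss 1. If $s_t$ is the total probability of the followers at $\hat L_t$, the expected regret is

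$$\mathbb E\sum_{t<T_0}s_t+\delta\,\mathbb E\sum_{T_0\le t<T}s_t\le CA.\tag{13}$$

Call time $t$ *good* if $\Psi_t\le\gamma A$ and $|X_{t,j}|\le\gamma A/4$ for every leader $j$. Let $\tau$ be the first time $t\ge T_0$ that is not good, or $T$ if there is none.

### 5.2 Both Penalties Are Paid

**Lemma 5.1.** *At a good time, every arm satisfies*

$$p_i(\hat L_t)\ge\tfrac12\bar F(X_{t,i}/\eta+4\gamma q).\tag{14}$$

*Moreover, $\mathbb P(\tau=T)\to1$ and $\mathbb E\Psi_\tau\le(\gamma+o(1))A$.*

*Proof.* Fix the state, and let $V=\max_j(Z_j-X_{t,j}/\eta)$. Then $V\ge Z_1$ and $\Psi_t=\eta\,\mathbb E(V-Z_1)$. At a good time, Markov's inequality gives $\mathbb P(V>4\gamma q)\le1/3+\bar F(\gamma q)\le1/2$. Since $Y_i\le V+X_{t,i}/\eta$, (14) follows. In particular, each leader has probability at least $1/(2N)$.

Next we claim that, whenever all $X_{t,j}\ge-A$,

$$\Psi_t\le\max_{j\le m}|X_{t,j}|+3As_t+o(A),\tag{15}$$

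with a deterministic error term. If a leader attains $V$, then

$$\eta(V-Z_1)\le\max_{j\le m}|X_{t,j}|+\eta\big(\max_{j\le m}Z_j-Z_1\big).$$

Otherwise, which has probability $s_t$,

$$\eta(V-Z_1)\le3A+\eta\big(\max_jZ_j-Z_1-2q\big)_+.$$

The last term in each display has mean $o(A)$, the first because $m$ is fixed and the second by Lemma 2.6(d). This proves (15), which applies at good times and at all $t\le T_0$.

Up to time $T_0$, the leaders' estimates are zero and $\Psi_t$ is nonincreasing. Averaging (15) over $t<T_0$ and using (11) and (13),

$$\mathbb E\Psi_{T_0}\le CA^2/T_0+o(A)=o(A).$$

Between $T_0$ and $\tau$, each $X_{t,j}$ with $j\le m$ is a martingale started at zero. Let $Q_t$ be the martingale part of $\Psi_t-\Psi_{T_0}$. Before $\tau$ the leaders have probability at least $1/(2N)$, and $\Phi$ moves by at most 1 per round. So these $m+1$ martingales have conditional variance at most $4N$ per round. By Doob's inequality and $NT=o(A^2)$, their maximal absolute values up to $\tau$ are $o(A)$ in probability.

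At a good time $t\ge T_0$, the drift of $\Psi$ is at most $CA/T-\delta s_t$, by Lemma 2.1 and (3). If also $\Psi_t>\gamma A/2$, then (15) gives $s_t\ge\gamma/20$, and the drift is negative by (11). On the event $\Psi_{T_0}\le\gamma A/2$, consider the last time up to $\tau$ at which $\Psi_t\le\gamma A/2$. Summing increments from that time gives

$$\Psi_\tau\le\gamma A/2+CA/T+2\max_{T_0\le t\le\tau}|Q_t|.$$

So with probability tending to 1, time $\tau$ is itself good, which forces $\tau=T$.

Finally, a step from a good time increases $\Psi$ by at most $2N=o(A)$. Hence $\Psi_\tau\le\Psi_{T_0}+\gamma A+2N$ always, which gives the bound on $\mathbb E\Psi_\tau$. ∎

**Lemma 5.2.** *The expected number of pairs $(t,i)$ with $T_0\le t<\tau$, $i>m$ and $X_{t,i}/\eta\in[x_{-8},x]$ is $(1-o(1))NT$.*

*Proof.* Without the last condition, this follows from Lemma 5.1. Write $v=X_{t,i}/\eta$; we count the pairs with $v$ outside the interval.

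Suppose $v\ge x$ at a good time. Arm $i$ can win only if $\max_{j\le m}Z_j\le-\gamma v$ or $Z_i>(1-2\gamma)v$. By (12), $p_i\le\pi(X_{t,i})$, where $\pi(z)=2\bar F((1-2\gamma)z/\eta)$. Lemma 2.6(a) and (10) give

$$\int_{\eta x}^\infty\pi\le C\eta xu_{-2}=o(1/\delta).$$

By (4) and (11), $\sum_t\delta_t+\mathbb E\Psi_T\le C\delta T$ and $\log T=o(1/\delta)$. So Lemma 4.1 bounds the expected number of these times by $o(T)$ for each follower.

Suppose instead that $v\le x_{-8}$. Then $p_i\ge u_{-4}/2$ by (14). By (13), the expected number of these pairs is at most

$$\frac{CA}{\delta u_{-4}}\le CNT\,M\frac{u_{-3}}{u_{-4}}=o(NT).\qquad∎$$

*Proof of the lower bound in Theorem 2.4(3).* Consider a pair $(t,i)$ counted in Lemma 5.2. By (14), $p_i\ge u_4/2$. Since $Y_i\ge\max_{j\le m}Z_j+x_{-9}$, (12) gives $\mathbb P(Y_i<x_{-10})\le u_5$. Also $\bar F(Y_i)\le u_5$ when $Y_i>x_5$. Therefore

$$\mathbb E[\bar F(Y_i);\,x_{-10}\le Y_i\le x_5]\ge p_i-2u_5=(1-o(1))p_i.$$

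By (9) and (10),

$$\frac{h^*}{\eta p_i}\le\frac{2\kappa}{Au_4}\le C\sqrt M\,\frac{u_5}{u_4}\to0.$$

So for $0\le r\le1/p_i$ we have $h^*r/\eta=o(1)$ and $r/\eta=o(x)$. Uniformly over such $r$ and $y\in[x_{-10},x_5]$,

$$\bar F(y)-\bar F(y+r/\eta)\ge(1-\omega-o(1))\,\bar F(y)\,h^*r/\eta.$$

It follows that $d_{t+1,i}\ge(1-\omega-o(1))h^*/(2\eta)$.

All other divergence terms are nonnegative, as is the regret after time $\tau$. Combining (2) with Lemmas 2.6(d), 5.1 and 5.2,

$$R(\eta)\ge(1-\gamma-o(1))A+(1-\omega-o(1))\frac{\kappa NT}{2A}\ge\Big(\sqrt{(1-\gamma)(1-\omega)}-o(1)\Big)\sqrt{2\kappa NT}.$$

Letting $\gamma\to0$ completes the proof. ∎

Our results concern Framework 1, with a constant scale and exact importance weights. We have not determined the leading constant for polynomial tails, or a matching lower bound when $T=N^{1+o(1)}$.

## A Proof of the Tail Estimates (Lemma 2.6)

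By (R2), $\bar F(y)\le\bar F(x)(x/y)^\alpha$ for $y\ge x\ge x_0$.

**(a)** Integrate this inequality over $y\ge x$, and use (R1) for the left tail.

**(b)** For $x\ge2x_0$, we have $\log(1/\bar F(x))\ge\int_{x/2}^xh\ge xh(x)/(2B)$. On $[x_0,2x_0]$, $xh(x)$ is bounded and $\bar F(x)\le1/2$. The remaining claims follow from $\bar F(b)\ge c/T$.

**(c)** Let $w=\bar F(x)/\bar F(q)$, so that $1\le w\le CN\bar F(x)$. If $x_0\le x\le\theta q$, then $q/x\le w^{1/\alpha}$ and

$$\log w\ge\int_x^{x/\theta}h\ge(1/\theta-1)\,xh(x)/B.$$

So $qh(x)\le C_\theta w^{1/\alpha}\log w\le C_\theta w^\beta$. If $x<x_0$, then $h(x)\le C$ and $q\le x_0w^{1/\alpha}$.

**(d)** We have $\Psi_0=\eta(\mathbb E\max_jZ_j-\mathbb EZ)$ and $\mathbb E(\max_jZ_j-q)_+\le N\int_q^\infty\bar F\le Cq$.

If $xh(x)\to\infty$, the exponent $\alpha$ can be taken arbitrarily large far out in the tail. The last bound then becomes $o(q)$, and $N\bar F((1-\gamma)q)\to\infty$ for each $\gamma\in(0,1)$. Hence

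$$\mathbb E(q-\max_jZ_j)_+\le\gamma q+qe^{-N\bar F((1-\gamma)q)}+\mathbb E|Z|=(\gamma+o(1))q.$$

Let $\gamma\to0$. ∎

## B Choice of the Level (Lemma 4.4)

We first find a point with a large hazard rate that is not too deep in the tail. Let $y=q_{N\Lambda^{1/8}}\le b$. Since $\int_q^yh\ge\frac18\log\Lambda-C\ge c\log T$, we have $\sup_{[q,y]}h\ge c(\log T)/y$. On $[y,b]$, Lemma 2.6(b) gives $h\le C(\log T)/y$. So some $x\in[q,y]$ has $h(x)\ge ch^*$. With $M=xh(x)$,

$$c\kappa\le M\le C\log\Lambda,\qquad c\Lambda^{-1/8}\le N\bar F(x)\le1.$$

Fix a constant $\theta\in(0,1/3)$ so small that $e^{-3\theta BM}\ge\Lambda^{-1/16}$. Since $h$ is locally bounded, large $\kappa$ forces $\theta x/4\ge x_0$. Put $a_2=(1+2\theta)x$. By (8) and (R3),

$$S(a_2)\ge cN\bar F((1+3\theta)x)\ge c\Lambda^{-3/16}\ge\Lambda^{-1/4}.$$

Let $\sigma=\min\{1,N\bar F(\theta x/2)\}$. By (8), $I(0)\ge(\theta x/4)S(\theta x/4)\ge cx\sigma$.

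On the other hand, both $N\bar F(x)$ and $\bar F(\theta x/2)$ are at most $\sigma$, and $h\ge ch(x)$ on $[\theta x/2,2x]$. So Lemma 2.6(a) gives, for some constant $c_1>0$,

$$\begin{aligned}I(a_2)&\le N\,\mathbb E(Z-(1+\theta)x)_++\mathbb E(-Z-\theta x)_+\\&\le Cx\big[N\bar F((1+\theta)x)+\bar F(\theta x)\big]\le Cx\sigma e^{-2c_1M}.\end{aligned}$$

For large $\kappa$ there is therefore an $a_1\in(0,a_2)$ with $I(a_1)=x\sigma e^{-c_1M}$, and

$$\int_{a_1}^{a_2}\frac SI=\log\frac{I(a_1)}{I(a_2)}\ge c_1M-C.$$

Since $a_2\le2x$, some $a\in[a_1,a_2]$ has $S(a)/I(a)\ge cM/x\ge ch^*$. For this $a$, monotonicity gives $S(a)\ge S(a_2)\ge\Lambda^{-1/4}$ and $h^*I(a)\le h^*I(a_1)\le CMe^{-c_1M}\le Ce^{-c\kappa}$. ∎
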